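# A COMPLEXITY DICHOTOMY FOR LIPSCHITZ WEIGHTING RULES IN NONCONVEX MULTI-OBJECTIVE BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which preferences can be realized efficiently in nonconvex multi-objective bilevel optimization. A preference is modeled as a fixed Lipschitz rule that maps the current objective values to weights, as smooth Tchebycheff aggregation does. The goal is a point where the hypergradients cancel under the weights that the rule assigns there. For smooth coercive objectives with strongly convex lower levels, such a point always exists.

We prove that every rule falls into one of two classes. If it is the normalized gradient of a scalarization, then $\widetilde{\mathcal O}(\epsilon^{-4})$ calls to a smooth stochastic first-order oracle give accuracy $\epsilon$ in any dimension. For every other rule, the problem is PPAD-hard at a constant accuracy depending on the rule, and every randomized algorithm needs $2^{\Omega(d)}$ exact queries in dimension $d$. For rules invariant under a common shift of the objective values, we also determine the threshold for approximating the prescribed weights: it is exactly the uniform distance to the scalarization rules.

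## 1 INTRODUCTION

Bilevel optimization describes learning problems in which a shared variable is judged after other variables have been fitted to it, as in hyperparameter tuning and representation learning. With several competing criteria, the problem becomes

$$\min_{x\in\mathbb R^d}\ \boldsymbol\phi(x):=(\phi_1(x),\dots,\phi_m(x)),\qquad \phi_i(x)=f_i(x,y_i^*(x)),\quad y_i^*(x)=\arg\min_{y}g_i(x,y). \tag{P}$$

A cheap way to steer the trade-off is to compute weights from the current objective values and move against

$$V(x)=\sum_{i=1}^m p_i(\boldsymbol\phi(x))\,\nabla\phi_i(x). \tag{1}$$

The method FOSMO (Anonymous, 2027) uses smooth Tchebycheff weights, which after normalization are

$$p_i(u)\propto w_i\exp\big(w_i(u_i-r_i)/\tau\big). \tag{2}$$

It drives $V$ to zero at a rate independent of $d$. This guarantee is stronger than Pareto stationarity, which can be obtained by optimizing $\phi_1$ alone. It says that the trade-off at the output is the one the user asked for.

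Many other rules are just as natural. The temperature may follow the spread of the losses, the weights may react to a monitored accuracy, or the user may state acceptable exchange rates directly. For coercive objectives, Brouwer's theorem gives a zero of (1) in each case. Deciding when a zero can be found faces two obstacles.

**a) Cycling does not imply hardness.** If the rule has no potential, following $-V$ may cycle. This rules out one algorithm, and another method might still succeed.

**b) The field is almost a gradient.** Lower bounds for Brouwer fixed points design an entire $d$-dimensional vector field. Here the rule is fixed in advance and only $m$ scalar functions can be chosen. The Jacobian of $V$ is symmetric up to a term of rank less than $m$, and the asymmetry can be arbitrarily weak.

Our goal is to classify all Lipschitz rules. The results hold under Assumptions 1–3 below, which add a coercivity condition to the usual smoothness and strong convexity conditions.

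- We prove a dichotomy. A rule that comes from a scalarization admits a fully first-order method with dimension-free complexity $\widetilde{\mathcal O}(\epsilon^{-4})$. Every other rule is PPAD-hard and needs $2^{\Omega(d)}$ queries at some constant accuracy. All rules are tractable for $m=2$, and intractable rules exist for every $m\ge3$.
- For shift-invariant rules, we find the exact threshold for approximation. Replacing the rule by a nearby scalarization is optimal: any tolerance below its distance to the scalarization rules is intractable.
- We apply the dichotomy to two modifications of (2). Standardizing the losses before the softmax is intractable for $m\ge3$. With only two objectives, it is intractable to find a Pareto stationary point that balances an arbitrary smooth held-out score, even when such a point must exist.

## 2 RELATED WORK

**Preference-Guided Multi-Objective Optimization.** Geoffrion et al. (1972) elicit local exchange rates from a user and assume that they derive from a utility function. Gradient methods express preferences through rays and constraints (Mahapatra & Rajan, 2020; Chen et al., 2024) or smooth Tchebycheff scalarization (Lin et al., 2024). Chen et al. (2025) survey loss-based weighting, and Guo et al. (2018) compute weights from performance metrics. Roy et al. (2023) optimize a preference function over the Pareto set of strongly convex objectives. Bilevel methods include those of Gu et al. (2023), Zhang et al. (2025) and Anonymous (2027). These works analyze particular formulations, whereas we classify all Lipschitz value-based rules.

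**Integrability of Preferences.** Whether exchange rates come from a utility is a classical question (Antonelli, 1886; Samuelson, 1950). For smooth rates, a symmetry condition answers it, and its failure produces closed paths of constant improvement (Hurwicz & Richter, 1979, following Ville; compare Carathéodory, 1909). Simić (1996) proves the underlying Frobenius theorem for Lipschitz fields. Lemmas 1 and 4 are versions of these known facts. Lemma 5 uses the path duality behind cyclic monotonicity (Rockafellar, 1966) and Mañé's critical value (Contreras et al., 1998). Letcher (2021) proves non-convergence for a class of algorithms in differentiable games. Our contribution is to turn improving cycles into a lower bound for all algorithms.

**Oracle Complexity and Fixed Points.** Fully first-order bilevel methods were developed by Kwon et al. (2023; 2024) and Yang et al. (2023), whose finite-difference estimators we use. Recent lower bounds for this setting are polynomial (Gu et al., 2026). Exponential bounds for general fixed points go back to Hirsch et al. (1989). Babichenko (2016) treats randomized algorithms, and Rubinstein (2016) reaches constant Euclidean accuracy through error-correcting codes. We borrow the hidden path with a counterflow from this line of work, as well as the use of codes. Related hardness results cover constrained min–max problems (Daskalakis et al., 2021) and bimatrix games of constant rank (Mehta, 2014). The new step here is to realize the hidden path in the form (1), for any prescribed non-integrable rule.

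## 3 PRELIMINARIES

Let $\Delta_m$ be the probability simplex and $\mathbf 1$ the all-ones vector. Unmarked norms are Euclidean.

**Definition 1 (Weighting rule).** A *rule* is a map $p:\mathbb R^m\to\Delta_m$ with $\|p(u)-p(u')\|_1\le\ell\|u-u'\|_\infty$ for some $\ell<\infty$. It is *shift-invariant* if $p(u+t\mathbf 1)=p(u)$ for all $u$ and $t$.

**Definition 2 (Preferred point).** For a tolerance $\eta\ge0$, let
$$\mathcal P(u)=\{q\in\Delta_m:\|q-p(u)\|_1\le\eta\}.$$
A point $x$ is *$(\epsilon,\eta)$-preferred* if $\|\sum_iq_i\nabla\phi_i(x)\|\le\epsilon$ for some $q\in\mathcal P(\boldsymbol\phi(x))$. When $\eta=0$, this means $\|V(x)\|\le\epsilon$, and we call $x$ *$\epsilon$-preferred*.

Every preferred point is approximately Pareto stationary. Anonymous (2027) bounds the squared norm, so the complexity $\epsilon^{-5/2}$ there is $\epsilon^{-5}$ in our convention.

**Definition 3 (Scalarization rule).** A rule is a *scalarization rule* if $\nabla S=\mu p$ almost everywhere, for a locally Lipschitz $S:\mathbb R^m\to\mathbb R$ and a positive function $\mu$ such that $\mu$ and $1/\mu$ are locally bounded.

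The rule (2) with positive $w$ is an example. The next quantity gives a local test.

**Definition 4 (Twist).** At a point $u$ where $p$ is differentiable with Jacobian $J$, let $\Omega_u(a,b)=\langle Ja,b\rangle-\langle Jb,a\rangle$. The *twist* is
$$\operatorname{tw}(u)=\max\{\Omega_u(a,b):\ a,b\perp p(u),\ \|a\|_\infty,\|b\|_\infty\le1\}.$$

By Rademacher's theorem, the twist is defined almost everywhere.

## 4 ALGORITHM AND ANALYSIS

We first give the algorithm for the tractable side and then state the main results. Complete proofs are in Appendices B and C.

### 4.1 ALGORITHM

The algorithm is inexact descent along (1). It evaluates the rule and never needs the scalarization behind it. Values and hypergradients come from a standard Hessian-free inner routine (Lemma 3), so the method is not single-loop.

**Algorithm 1** Rule-guided descent

1. **Input:** rule $p$, accuracy $\epsilon$, step size $\alpha$, estimation accuracy $\epsilon'$, budget $T$. Set $x_0=0$.
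2. **For** $t=0,\dots,T-1$:
   - For each $i$, estimate $\phi_i(x_t)$ by $\hat u_i$ and $\nabla\phi_i(x_t)$ by $\hat h_i$, to accuracy $\epsilon'$.
   - Set $\hat V=\sum_ip_i(\hat u)\hat h_i$.
   - If $\|\hat V\|\le\epsilon/2$, **return** $x_t$. Otherwise set $x_{t+1}=x_t-\alpha\hat V$.
3. **Return** $x_T$.

### 4.2 MAIN RESULTS

A single constant $\Lambda\ge1$ bounds all regularity parameters. The following conditions hold for each $i\in[m]$.

**Assumption 1 (Upper-level functions).** The function $f_i$ is jointly $\Lambda$-smooth and $\Lambda$-Lipschitz in $y$. The objective $\phi_i$ is $\Lambda$-Lipschitz and $\Lambda$-smooth, with $|\phi_i(0)|\le\Lambda$. It is coercive in the sense that $\langle\nabla\phi_i(x),x\rangle\ge\|x\|/\Lambda$ whenever $\|x\|\ge\Lambda$.

**Assumption 2 (Lower-level functions).** The function $g_i$ is $1/\Lambda$-strongly convex in $y$, its gradient and Hessian are $\Lambda$-Lipschitz, and $\|y_i^*(0)\|\le\Lambda$.

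**Assumption 3 (Stochastic estimators).** The oracle returns unbiased estimates of $f_i$, $\nabla f_i$ and $\nabla g_i$ with variance at most $\Lambda^2$. Sample gradients of $g_i$ are $\Lambda$-Lipschitz, and one sample can be evaluated at two points.

Let $\mathcal F_d(\Lambda)$ be the class of such instances with $x\in\mathbb R^d$. Every instance has a $0$-preferred point, for every rule. Indeed, let $\Pi$ be the projection onto the ball of radius $\Lambda$. The map $x\mapsto\Pi(x-V(x))$ has a fixed point. Coercivity keeps that point off the boundary, so $V$ vanishes there.

We call $(p,\eta)$ **intractable** if there are constants $\Lambda,\epsilon_0,c>0$, independent of $d$, with the following two properties.

1. For all large $d$, any randomized algorithm that finds an $(\epsilon_0,\eta)$-preferred point with probability $2/3$ on every instance in $\mathcal F_d(\Lambda)$ makes at least $2^{cd}$ queries in the worst case. This holds even if a query returns the exact values and all existing derivatives of every $f_i$ and $g_i$.
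2. The same task is PPAD-hard when values and gradients are given by polynomial-time evaluators.

We call $p$ intractable if $(p,0)$ is.

**Theorem 1.** *Let $p$ be a rule, and let $h$ be the essential supremum of its twist on $(-4\Lambda^2,4\Lambda^2)^m$. There is $C=C(m,\ell,\Lambda)$ such that the following holds for every $\epsilon\in(0,1]$ with $\epsilon\ge Ch$. On every instance in $\mathcal F_d(\Lambda)$, Algorithm 1 with suitable parameters returns an $\epsilon$-preferred point with probability at least $2/3$. It uses at most $C\epsilon^{-2}$ iterations and $C\epsilon^{-4}\log(2/\epsilon)$ oracle calls.*

Our main result is the converse.

**Theorem 2.** *Every rule whose twist is positive on a set of positive measure is intractable.*

The hard instances have the trivial lower levels $g_i=y^2/2$, so Theorem 2 also applies to single-level multi-objective optimization.

**Corollary 1 (Dichotomy).** *For a rule $p$, the following are equivalent:*

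- *(a) $p$ is a scalarization rule;*
- *(b) the twist of $p$ vanishes almost everywhere;*
- *(c) for every $\Lambda$, an $\epsilon$-preferred point can be found on $\mathcal F_d(\Lambda)$ with $\widetilde{\mathcal O}(\epsilon^{-4})$ oracle calls, uniformly in $d$.*

*If they fail, then $p$ is intractable. They always hold when $m=2$.*

A user with an intractable rule may accept approximate weights. An obvious strategy is to substitute a scalarization rule, at a cost of
$$\eta^*(p)=\inf\Big\{\sup_{u\in\mathbb R^m}\|p(u)-\tilde p(u)\|_1:\ \tilde p\text{ is a scalarization rule}\Big\}.$$
For shift-invariant rules, no efficient algorithm does better.

**Theorem 3.** *Let $p$ be a shift-invariant rule.*

- *If $\eta>\eta^*(p)$, then for every $\Lambda$ an $(\epsilon,\eta)$-preferred point can be found on $\mathcal F_d(\Lambda)$ with $\widetilde{\mathcal O}(\epsilon^{-4})$ oracle calls, uniformly in $d$.*
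- *If $0\le\eta<\eta^*(p)$, then $(p,\eta)$ is intractable.*

**Proof Sketch.** Two lemmas carry the analysis. The first builds a Lyapunov function for any rule with small twist.

**Lemma 1.** *Every rule has a locally Lipschitz function $S:\mathbb R^m\to\mathbb R$ with the following property. Suppose $\operatorname{tw}\le h$ almost everywhere on $(-M,M)^m$, and put $A=e^{2\ell M}$. Then, for some function $\mu$ and almost everywhere on this cube,*
$$\|\nabla S-\mu p\|_1\le4MAh,\qquad 1/A\le\mu\le A. \tag{3}$$

The second converts improving cycles into hardness. Write $H(u,v)=\max_{q\in\mathcal P(u)}\langle q,v\rangle$. A closed curve with $H(\gamma,\gamma')<0$ is an improvement at every moment under every acceptable weight. We need two such curves, one well above the other.

**Lemma 2.** *There is an absolute constant $c_*>0$ with the following property. Suppose that $u\in\mathbb R^m$, $L>0$, and $\gamma_0,\gamma_1:\mathbb R\to\mathbb R^m$ are $1$-periodic $C^1$ curves such that, for $j\in\{0,1\}$ and all $s,t\in\mathbb R$,*
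$$\|\gamma_j(s)\|_\infty,\ \|\gamma_j'(s)\|_\infty<c_*L,\qquad H\big(u+jL\mathbf 1+\gamma_j(s)+t\mathbf 1,\ \gamma_j'(s)\big)<c_*|t|. \tag{4}$$
*Then $(p,\eta)$ is intractable.*

In the proof, all objectives share one potential: a bowl with an exponentially long hidden trench. The floor of the trench is level, and so is the line of saddles beside it. Along these two lines the potential exerts no force, so a weak rotational force decides the motion.

We make the objective vector circle $\gamma_0$ along the floor, and circle $\gamma_1$ in reverse along the saddles. The rule then pushes forward on the first line and backward on the second. This removes all approximate zeros except those at the far end of the trench.

## 5 APPLICATIONS

We apply the dichotomy to two variants of smooth Tchebycheff weighting. This section is theoretical and reports no experiments.

### 5.1 Adaptive Temperatures

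**Setup.** A fixed temperature is sensitive to the scale of the losses. One remedy is to standardize them:
$$p(u)=\operatorname{softmax}\big(u/\tau(u)\big),\qquad\tau(u)=\sqrt{\tau_0^2+\operatorname{Var}(u)}. \tag{5}$$
Here $\tau_0>0$, and $\operatorname{Var}(u)$ is the variance of the $m$ entries of $u$.

**Corollary 2.** *For every $m\ge3$ and $\tau_0>0$, the rule (5) is intractable.*

### 5.2 Preferences on Held-Out Metrics

**Setup.** Preferences are often judged by a metric that differs from the optimized loss. For example, Anonymous (2027) evaluates trade-offs by classification accuracy. A quantity that is monitored but not optimized is a coordinate of $\boldsymbol\phi$ with zero weight.

We may also ask directly for balance. Given two objectives, let $\psi$ be a $\Lambda$-Lipschitz, $\Lambda$-smooth score, with no assumed relation to the objectives except
$$\psi\ge\tfrac14\ \text{ wherever }\nabla\phi_1=0,\qquad\psi\le-\tfrac14\ \text{ wherever }\nabla\phi_2=0. \tag{6}$$
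One can think of $\psi$ as the weighted held-out error of task 2 minus that of task 1. Then $\psi=0$ places the errors on the preference ray, and (6) says that training one task alone favors that task.

**Corollary 3.**

*(a) If $p_j\equiv0$ and $p(u)$ depends on $u_j$, then $p$ is intractable.*

*(b) Under Assumptions 1–3 and (6), there is a Pareto stationary point of $(\phi_1,\phi_2)$ with $\psi=0$. However, for some absolute $\Lambda$ and $\epsilon_0>0$, it is PPAD-hard and takes $2^{\Omega(d)}$ queries to find $x$ and $\lambda\in[0,1]$ with*
$$\|\lambda\nabla\phi_1(x)+(1-\lambda)\nabla\phi_2(x)\|\le\epsilon_0,\qquad|\psi(x)|\le\epsilon_0.$$

## 6 CONCLUSION

Among Lipschitz rules that compute weights from the current objective values, exactly the scalarization rules admit dimension-free guarantees for smooth coercive nonconvex problems. For shift-invariant rules, the distance to the scalarization rules is the exact threshold for efficient approximation.

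The lower bounds concern points that match the preference, and Pareto stationarity alone remains easy. They are worst-case bounds, and $\epsilon_0$ may be small. We have not determined the approximation threshold without shift invariance, and we do not treat rules with memory.

## A NOTATIONS

Write $t_+=\max\{t,0\}$ and $V_q(x)=\sum_iq_i\nabla\phi_i(x)$.

**The support function.** We have $|H(u,v)|\le\|v\|_\infty$ and $H(u,v+t\mathbf 1)=H(u,v)+t$. Moreover, $H$ is continuous. To see this, let $q\in\mathcal P(u)$ and $a=\|p(u)-p(u')\|_1>0$. The point $p(u')+\frac{\eta}{\eta+a}(q-p(u'))$ lies in $\mathcal P(u')$, within $\ell_1$-distance $a$ of $q$.

**End-of-Line.** An instance is a directed graph on $\{0,1\}^n$ without self-loops, with in- and out-degrees at most one. The vertex $0^n$ has a successor and no predecessor, and its component is the *main path*. A solution is any other vertex of total degree one. A graph query returns the neighbors of a vertex. When circuits compute the neighbors, this problem is PPAD-complete (Papadimitriou, 1994).

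**Codes.** There are binary codes of length $n'=O(n)$ that can be encoded, and decoded from a fixed fraction of errors, in polynomial time (Spielman, 1996). Write the codeword of $v$ as a unit vector $\mathsf c(v)\in\{\pm1/\sqrt{n'}\}^{n'}$. Distinct codewords are separated by an absolute constant. We work in $\mathbb R^8\otimes\mathbb R^{n'}$, viewed as eight blocks and embedded in $\mathbb R^d$ for any $d\ge8n'$.

**Curves.** For $j\in\mathbb Z$, put
$$\beta(t)=(4-t^2)_+^4,\qquad b_j(s)=\frac{\beta(s-j)}{\big(\sum_{k\in\mathbb Z}\beta(s-k)^2\big)^{1/2}}.$$
These functions are $C^3$, and at most four are nonzero at any $s$. To each path or cycle $v_0,\dots,v_{k-1}$ with $k\ge2$, associate the curve on the unit sphere
$$\hat\Gamma(s)=\sum_jb_j(s)\ e_{j\bmod8}\otimes\mathsf c\big(v_{\lfloor(j+4)/8\rfloor}\big).$$
Its parameter range and an auxiliary function $F$ are as follows.

- For a cycle, vertex indices are taken modulo $k$, $s\in\mathbb R/8k\mathbb Z$, and $F\equiv0$.
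- For a path, let $N=8(k-1)$, $s\in[-\frac1{10},N+\frac1{10}]$, and $F(s)=\operatorname{dist}(s,[0,N])^2$.

Set $\Gamma=R\hat\Gamma$, where $R(s)=1-(1-s)_+^4$ on the main path and $R\equiv1$ elsewhere. Thus $-\frac12\le R\le1$. The main curve passes through the origin at $s=0$ and reaches the sphere at $s=1$.

**The tube.** For small $\delta>0$, taking all curves together, define
$$\mathcal T=\{\Gamma(s)+\nu:\ \nu\perp\Gamma'(s),\ r<3\delta\},\qquad r=\sqrt{\|\nu\|^2+F(s)}.$$
A point of $\mathcal T$ is *terminal* if $F(s)>0$, unless it belongs to the part $s<0$ of the main curve.

**The potential.** Let $B(x)=e^{\|x\|^2/2}$ for $\|x\|\le2$ and $B(x)=e^2(2\|x\|-3)$ otherwise. Let $W(r)=1-(1-r^2/\delta^2)_+^2$. Define
$$\Psi=B\cdot W(r)\ \text{ on }\mathcal T,\qquad\Psi=B\ \text{ off }\mathcal T. \tag{7}$$

In Lemmas 2, 6 and 7 and their proofs, $c$ and $C$ denote positive absolute constants that may change between occurrences.

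## B MAIN THEORETICAL PROOF

### B.1 AUXILIARY LEMMAS

**Lemma 3.** *Let $\|x\|\le\Lambda+1$ and $\epsilon',\varepsilon\in(0,\frac12)$. With $O_\Lambda((\epsilon')^{-2}\log(1/\varepsilon))$ oracle calls, one can estimate $\phi_i(x)$ and $\nabla\phi_i(x)$ to accuracy $\epsilon'$ with probability at least $1-\varepsilon$.*

**Lemma 4.** *If $p$ is differentiable at $u$ and $\operatorname{tw}(u)>0$, then there are smooth $1$-periodic curves $\gamma$ of arbitrarily small $C^1$ norm with $\langle p(u+\gamma),\gamma'\rangle<0$ everywhere.*

**Lemma 5.** *If $p$ is shift-invariant and $\eta<\eta^*(p)$, then there is a $1$-periodic $C^1$ curve with $H(\gamma,\gamma')<0$ everywhere.*

**Lemma 6.** *There are absolute constants $c_1\in(0,1]$, $C_1$ and $\delta_0>0$ such that the following hold for $\delta\le\delta_0$.*

*(a) The set $\mathcal T$ is open, each of its points has a unique representation, and $\{r\le2\delta\}$ is a compact subset. Locally, $s$ is a $C^2$ function of $x$. Its gradient is a positive multiple of $\Gamma'(s)$, and*
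$$c_1\le\|\nabla s\|\le C_1,\qquad\|\nabla^2s\|\le C_1,\qquad\nabla\|\nu\|^2=2\nu.$$

*(b) Given $x$, a constant number of graph queries determines whether $x\in\mathcal T$. If so, they determine $s$ modulo $8$, and $\Gamma$ and $F$ near $s$. The queried vertices are computable in polynomial time. A terminal point yields an End-of-Line solution in polynomial time.*

From now on, fix a rational $\delta\le\min\{\delta_0,c_1,1/100\}$.

**Lemma 7.** *The gradient of $\Psi$ is bounded by $C$ and $C$-Lipschitz. There is an absolute constant $\Psi^*\in(0,2)$ such that every non-terminal $x\in\mathbb R^d$ satisfies at least one of the following.*

1. *$\|\nabla\Psi\|\ge c$.*
2. *(Floor) $x\in\mathcal T$, $r\le\delta/4$, $|\Psi|\le C\|\nabla\Psi\|$, and $\langle\nabla\Psi,\nabla s\rangle\le C\|\nabla\Psi\|^2$.*
3. *(Saddles) $x\in\mathcal T$, $\delta/2\le r\le\delta$, $|\Psi-\Psi^*|\le C\|\nabla\Psi\|$, and $\langle\nabla\Psi,\nabla s\rangle\ge0$.*

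### B.2 PROOF OF THEOREM 1

Take $M=4\Lambda^2$, and let $S$ and $A$ be as in Lemma 1. Put $\theta=4MAh$ and assume $\epsilon\ge8A\Lambda\theta$. Choose
$$\alpha=\frac1{4(1+\ell)\Lambda^2},\qquad\epsilon'=\frac{\epsilon}{8\Lambda(1+\ell\Lambda)}.$$
Run Lemma 3 with failure probability $1/(3mT)$. As long as its estimates are accurate,
$$\|\hat V-V(x_t)\|\le(1+\ell\Lambda)\epsilon'=\frac{\epsilon}{8\Lambda},\qquad\|\hat V\|\le2\Lambda.$$

*The iterates stay bounded.* If $\|x_t\|\le\Lambda$, then $\|x_{t+1}\|\le\Lambda+1$. If $\|x_t\|\ge\Lambda$, coercivity gives $\langle\hat V,x_t\rangle\ge\frac12$, and hence
$$\|x_{t+1}\|^2\le\|x_t\|^2-\alpha+4\alpha^2\Lambda^2\le\|x_t\|^2.$$
By induction and a union bound, with probability at least $2/3$ all estimates are accurate, $\|x_t\|\le\Lambda+1$, and $\|\boldsymbol\phi(x_t)\|_\infty\le3\Lambda^2<M$. We work on this event.

*Each step decreases $S$.* Suppose $\|\hat V\|>\epsilon/2$, so that $\langle V(x_t),\hat V\rangle\ge\frac34\|\hat V\|^2$. Put $u=\boldsymbol\phi(x_t)$ and $v=\boldsymbol\phi(x_{t+1})-u$. Then $\|v\|_\infty\le\Lambda\alpha\|\hat V\|$. For $u'$ on the segment from $u$ to $u+v$,
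$$\langle p(u'),v\rangle\le-\alpha\langle V(x_t),\hat V\rangle+\Big(\frac\Lambda2+\ell\Lambda^2\Big)\alpha^2\|\hat V\|^2\le-\frac\alpha2\|\hat V\|^2.$$
By Fubini's theorem, (3) holds almost everywhere on almost every small translate of this segment. Integrating along these translates and passing to the limit gives
$$S(u+v)-S(u)\le-\frac{\alpha}{2A}\|\hat V\|^2+\theta\Lambda\alpha\|\hat V\|\le-\frac{\alpha\epsilon^2}{16A}.$$

Since $\theta\le1$, the oscillation of $S$ on the cube is at most $2M(A+1)$. The algorithm therefore stops within any budget $T>32MA(A+1)/(\alpha\epsilon^2)$. When it stops, $\|V(x_t)\|\le\epsilon$. Lemma 3 gives the stated number of oracle calls. □

### B.3 PROOF OF THEOREM 2

Let $E$ be the set of differentiability points with positive twist. Since $E$ has positive measure, Fubini's theorem gives two points $u$ and $u+L\mathbf 1$ of $E$ with $L>0$.

Apply Lemma 4 at both points. Choose the curves so that $\|\gamma_j\|_\infty$ and $\|\gamma_j'\|_\infty$ are below $c_*\min\{L,1/\ell\}$. For every $t$,
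$$\langle p(u+jL\mathbf 1+\gamma_j+t\mathbf 1),\gamma_j'\rangle\le\langle p(u+jL\mathbf 1+\gamma_j),\gamma_j'\rangle+\ell|t|\,\|\gamma_j'\|_\infty<c_*|t|.$$
This is (4) with $\eta=0$, so Lemma 2 applies. □

### B.4 PROOF OF COROLLARY 1

Lemma 1 shows that (b) implies (a). A scalarization rule satisfies (3) on every cube, with $h=0$ and some $A$. The proof of Theorem 1 uses nothing else about $S$, so (a) implies (c). If (b) fails, Theorem 2 shows that $p$ is intractable, so (c) fails.

For $m=2$, the space $p(u)^\perp$ is a line, and the antisymmetric form $\Omega_u$ vanishes on it. □

### B.5 PROOF OF THEOREM 3

If $\eta>\eta^*(p)$, choose a scalarization rule within uniform distance $\eta$ of $p$ and apply Corollary 1 to it.

If $\eta<\eta^*(p)$, take $\gamma$ from Lemma 5. By shift invariance, $H(\gamma+t\mathbf 1,\gamma')<0$ for every $t$. Thus (4) holds with $u=0$, $\gamma_0=\gamma_1=\gamma$, and $L$ sufficiently large. □

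### B.6 PROOF OF COROLLARY 2

Let $\bar u$ be the mean of the entries of $u$. The map $u\mapsto(u-\bar u\mathbf 1)/\tau(u)$ has bounded derivative, so (5) is a smooth shift-invariant rule.

Let $\Phi(u,\tau)=\tau\log\sum_ie^{u_i/\tau}$, and let $E(u)$ be the entropy of $p(u)$. The derivative $\partial_\tau\Phi$ is the entropy of the softmax, so
$$p=\nabla\big[\Phi(u,\tau(u))\big]-E\,\nabla\tau,\qquad\Omega_u(a,b)=\partial_a\tau\,\partial_bE-\partial_aE\,\partial_b\tau.$$
Both $E$ and $\tau$ are shift-invariant, and every vector lies in $p(u)^\perp+\mathbb R\mathbf 1$. If the twist vanished everywhere, $\nabla E$ and $\nabla\tau$ would therefore be linearly dependent everywhere. Then $E$ would be constant on each sphere centered at the origin in $\mathbf 1^\perp$, since these spheres are connected for $m\ge3$.

For $v\perp\mathbf 1$, however, the entropy of $\operatorname{softmax}(v)$ is
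$$\log m-\frac1{2m}\sum_iv_i^2-\frac1{3m}\sum_iv_i^3+O(\|v\|^4).$$
It differs at the two points $v=\pm t(2,-1,-1,0,\dots,0)$ for small $t>0$. Hence the twist is positive somewhere, and by continuity on an open set. Theorem 2 applies. □

### B.7 PROOF OF COROLLARY 3

(a) We have $\partial_jp\ne0$ on a set of positive measure. Its entries sum to zero, so it is not a multiple of $p$. Choose $b\perp p$ with $\langle\partial_jp,b\rangle>0$. Since $p_j\equiv0$, we have $e_j\perp p$ and $\Omega_u(e_j,b)=\langle\partial_jp,b\rangle>0$. Theorem 2 applies.

(b) For existence, apply Brouwer's theorem to
$$(x,\lambda)\mapsto\Big(\Pi\big(x-\lambda\nabla\phi_1(x)-(1-\lambda)\nabla\phi_2(x)\big),\ \operatorname{clip}_{[0,1]}(\lambda-\psi(x))\Big).$$
At a fixed point, coercivity forces the combined gradient to vanish. Condition (6) excludes $\lambda\in\{0,1\}$, so $\psi(x)=0$.

For hardness, let $b(t)=\frac12+\frac14\sin t$. By (a), the rule $(b(u_3),1-b(u_3),0)$ is intractable. Given one of its hard instances, let $k$ be a function with $k'=\operatorname{clip}_{[-2,2]}$ and $k(0)=0$. On $\mathbb R^{d+1}$, set
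$$\tilde\phi_1=\phi_1(x)+k(t)-t,\qquad\tilde\phi_2=\phi_2(x)+k(t),\qquad\psi=t-b(\phi_3(x)).$$
With trivial lower levels, these functions satisfy the assumptions for a larger constant. Stationary points of $\tilde\phi_1$ have $t=1$, and those of $\tilde\phi_2$ have $t=0$. So (6) holds.

A solution of accuracy $\epsilon<1$ satisfies $|t-\lambda|\le\epsilon$, and hence $|\lambda-b(\phi_3(x))|\le2\epsilon$. Therefore $\|V(x)\|\le(1+4\Lambda)\epsilon$. For small enough $\epsilon$, this solves the hard instance. □

## C PROOFS OF THE LEMMAS

### C.1 PROOF OF LEMMA 1

For $u\in\mathbb R^m$, solve
$$t'(\theta)=-\big\langle p(\theta u+t(\theta)\mathbf 1),u\big\rangle,\qquad t(1)=0,$$
on $[0,1]$, and define $S(u)=t(0)$. The curve $z(\theta)=\theta u+t(\theta)\mathbf 1$ joins $S(u)\mathbf 1$ to $u$. Since $|t'|\le\|u\|_\infty$,
$$\langle p(z),z'\rangle=0,\qquad\|z\|_\infty\le\|u\|_\infty,\qquad\|z'\|_\infty\le2\|u\|_\infty. \tag{8}$$

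*Smooth rules.* Let $\xi$ be the derivative of $z$ with respect to $u$ in a direction $w$, and put $k(\theta)=\langle p(z),\xi\rangle$. Then $k(1)=\langle p(u),w\rangle$ and $k(0)=\partial_wS(u)$.

Differentiating the first identity in (8) in the direction $w$ gives $\langle J\xi,z'\rangle+\langle p,\xi'\rangle=0$. Hence $k'=\Omega_z(z',\xi)$. Now decompose
$$\xi=k\mathbf 1+\xi^0,\qquad\xi^0=\theta\big(w-\langle p(z),w\rangle\mathbf 1\big)\perp p(z).$$
This yields $k'=ak+\Omega_z(z',\xi^0)$, where $a=-\langle J\mathbf 1,z'\rangle$ does not depend on $w$. We have
$$|a|\le2\ell M,\qquad|\Omega_z(z',\xi^0)|\le4Mh\|w\|_\infty.$$
Solving this linear equation gives (3) with $\mu=\exp(-\int_0^1a)$.

*Lipschitz rules.* Let $p^\varepsilon$ be a mollification of $p$ at scale $\varepsilon$. It is again an $\ell$-Lipschitz rule.

Take $a,b\perp p^\varepsilon(u)$ with $\|a\|_\infty,\|b\|_\infty\le1$. For $u'$ within distance $\varepsilon$ of $u$, both become orthogonal to $p(u')$ after subtracting multiples of $\mathbf 1$ of size at most $2\ell\varepsilon$. So $\Omega_{u'}(a,b)\le h+O(\varepsilon)$. Averaging over $u'$ shows that $p^\varepsilon$ has twist at most $h+O(\varepsilon)$ on each smaller concentric cube.

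The functions $S^\varepsilon$ converge locally uniformly to $S$ by Gronwall's inequality. Their gradients and the factors $\mu^\varepsilon$ are locally uniformly bounded. Passing to weak-* limits proves (3). □

### C.2 PROOF OF LEMMA 2

**A uniform margin.** For $|t|\ge2L$, the last inequality in (4) holds with margin $c_*L$. For $|t|\le2L$, compactness and continuity of $H$ give a positive margin. So for some $\rho\in(0,c_*L]$,
$$H\big(u+jL\mathbf 1+\gamma_j(s)+t\mathbf 1,\gamma_j'(s)\big)\le-\rho+c_*|t|. \tag{9}$$
The same argument shows that (4) survives small changes of $u$ and $L$ and small $C^1$ changes of the curves. We may thus assume that $u$ and $\sigma:=L/\Psi^*$ are rational, and that the $\gamma_j$ are trigonometric polynomials with rational coefficients. Note that $L\le2\sigma$.

**The objectives.** Fix $C^2$ piecewise polynomial cutoffs with rational coefficients and values in $[0,1]$:

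- $\chi_0=1$ on $[0,\delta/4]$, and $\chi_0=0$ beyond $\delta/3$;
- $\chi_1=1$ on $[\delta/2,\delta]$, and $\chi_1=0$ outside $(\delta/3,2\delta)$.

For an End-of-Line instance, define
$$\boldsymbol\phi(x)=u+\sigma\Psi(x)\mathbf 1+\chi_0(r)\gamma_0(s)+\chi_1(r)\gamma_1(-s), \tag{10}$$
where the last two terms are zero off $\mathcal T$.

The cutoffs are constant near $r=0$, so they are $C^2$ functions of $r^2$. By Lemmas 6 and 7, each $\phi_i$ is Lipschitz and smooth with constants independent of $d$ and of the graph. For $\|x\|\ge2$, we have $\nabla\phi_i=2e^2\sigma x/\|x\|$. With $f_i(x,y)=\phi_i(x)$, $g_i=y^2/2$ and exact oracles, the instance lies in $\mathcal F_d(\Lambda)$ for a fixed $\Lambda$.

**Every preferred point is terminal.** Let $x$ be non-terminal and $q\in\mathcal P(\boldsymbol\phi(x))$. Since $\langle q,\mathbf 1\rangle=1$, the common term in (10) contributes exactly $\sigma\nabla\Psi$ to $V_q$. We go through the cases of Lemma 7, taking $c_*$ sufficiently small.

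*Case 1.* The last two terms of (10) contribute at most $Cc_*\sigma$ in norm. Hence $\|V_q\|\ge c\sigma/2$.

*Case 2.* Here $\boldsymbol\phi=u+\gamma_0(s)+\sigma\Psi\mathbf 1$, and
$$V_q=\sigma\nabla\Psi+a\nabla s,\qquad a=\langle q,\gamma_0'(s)\rangle.$$
Set $\kappa=\max\{\rho,-a\}\in[\rho,2c_*\sigma]$. By (9) with $t=\sigma\Psi$,
$$0\le a+\kappa\le c_*\sigma|\Psi|\le Cc_*\sigma\|\nabla\Psi\|.$$
Thus $V_q$ is within $Cc_*\sigma\|\nabla\Psi\|$ of $\sigma\nabla\Psi-\kappa\nabla s$. Furthermore,
$$\|\sigma\nabla\Psi-\kappa\nabla s\|^2\ge(1-Cc_*)\sigma^2\|\nabla\Psi\|^2+c_1^2\rho^2\ge\tfrac14\big(\sigma\|\nabla\Psi\|+c_1\rho\big)^2.$$
It follows that $\|V_q\|\ge c_1\rho/2$.

*Case 3.* Here $\boldsymbol\phi=u+L\mathbf 1+\gamma_1(-s)+\sigma(\Psi-\Psi^*)\mathbf 1$, and
$$V_q=\sigma\nabla\Psi-a\nabla s,\qquad a=\langle q,\gamma_1'(-s)\rangle.$$
Define $\kappa$ as before, and apply (9) with $t=\sigma(\Psi-\Psi^*)$. Then $V_q$ is within $Cc_*\sigma\|\nabla\Psi\|$ of $\sigma\nabla\Psi+\kappa\nabla s$. The cross term in the squared norm of this vector is nonnegative, so again $\|V_q\|\ge c_1\rho/2$.

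Fix $\epsilon_0<\frac12\min\{c\sigma,c_1\rho\}$. Every $(\epsilon_0,\eta)$-preferred point is then terminal, and it solves End-of-Line by Lemma 6(b).

**PPAD-hardness.** Lemma 6(b) identifies the relevant piece of the curve in polynomial time. On that piece, $s$ is located by a grid of constant size followed by bisection on the increasing function (11) below. Points near the boundary of $\mathcal T$ cause no difficulty, because (10) equals $u+\sigma B\mathbf 1$ for $r\ge2\delta$.

So $\boldsymbol\phi$ and its gradients can be evaluated in time polynomial in the instance size and the number of requested bits. This is a polynomial-time reduction from End-of-Line.

**The query bound.** By Lemma 6(b), a constant number of graph queries determines $\boldsymbol\phi$ on a neighborhood of $x$. It remains to bound the number of graph queries.

Let the graph be one path that starts at $0^n$ and continues through $K=\lfloor2^{n/2}\rfloor$ uniformly random distinct vertices. Consider an algorithm making $Q\le K/10$ queries, with its output counted as a query.

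Until a query hits an unrevealed path vertex, the revealed part of the path is a prefix that grows by at most one vertex per query. The remaining path vertices are uniformly distributed among the unseen vertices. Each query therefore hits one with probability at most $2K/2^n$, and the endpoint is found with probability at most $2QK/2^n\le1/5$.

For large $d$, we can choose $n=\Omega(d)$ with $8n'\le d$. This gives the bound $2^{\Omega(d)}$. □

### C.3 PROOF OF LEMMA 3

Drop the index $i$ and the fixed argument $x$. Constants in this proof depend only on $\Lambda$.

We use the standard bound for stochastic gradient descent (SGD) on a smooth strongly convex function with bounded gradient variance. After $k$ steps with suitable decreasing step sizes, the mean squared distance to the minimizer is $O(1/k)$. The same holds with projection onto a ball containing the minimizer.

Implicit differentiation gives
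$$\nabla\phi=\nabla_xf(y^*)+\nabla^2_{xy}g(y^*)v^*,\qquad v^*=-[\nabla^2_{yy}g(y^*)]^{-1}\nabla_yf(y^*),$$
with $\|v^*\|\le\Lambda^2$. The map $y^*(\cdot)$ is $\Lambda^2$-Lipschitz, so $\|y^*\|=O(1)$. Thus $k$ SGD steps on $g$ from the origin give $z$ with $\mathbb E\|z-y^*\|^2=O(1/k)$.

Put $\lambda=\sqrt k$, and consider
$$G(v)=\nabla_yf(z)+\lambda\big[\nabla_yg(z+v/\lambda)-\nabla_yg(z)\big].$$
This is the gradient of a $\Lambda$-smooth, $1/\Lambda$-strongly convex function whose minimizer has norm at most $\Lambda^2$. On the ball of that radius, its estimator has bounded variance if both evaluations of $g$ share a sample. Also, $\|G(v^*)\|=O(\|z-y^*\|+1/\lambda)$. Hence $k$ projected SGD steps give $v$ with $\mathbb E\|v-v^*\|^2=O(1/k)$.

Finally, average $k$ fresh samples of $f(z)$ and of
$$\nabla_xf(z)+\lambda\big[\nabla_xg(z+v/\lambda)-\nabla_xg(z)\big].$$
These averages estimate $\phi$ and $\nabla\phi$ with mean squared error $O(1/k)$.

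With $k=O((\epsilon')^{-2})$, the joint error is at most $\epsilon'/3$ with probability $3/4$. Repeat $O(\log(1/\varepsilon))$ times, and return an estimate within $2\epsilon'/3$ of more than half of the estimates. Hoeffding's inequality gives the claim. □

### C.4 PROOF OF LEMMA 4

Choose $a,b\perp p(u)$ with $\Omega_u(a,b)<0$. Let $z(s)=a\cos2\pi s+b\sin2\pi s$, and put
$$\gamma=\varepsilon z-\tfrac12\varepsilon^2\langle Jz,z\rangle\mathbf 1.$$
Uniformly in $s$, we have $p(u+\gamma)=p(u)+\varepsilon Jz+o(\varepsilon)$. Therefore
$$\langle p(u+\gamma),\gamma'\rangle=\tfrac12\varepsilon^2\big(\langle Jz,z'\rangle-\langle Jz',z\rangle\big)+o(\varepsilon^2)=\pi\varepsilon^2\Omega_u(a,b)+o(\varepsilon^2).$$
This is negative for all $s$ once $\varepsilon$ is small. □

### C.5 PROOF OF LEMMA 5

Suppose that $\int H(\gamma,\gamma')\ge0$ for every closed piecewise $C^1$ curve. Let $S(u)$ be the infimum of this integral over paths from $0$ to $u$. Closing a path with a segment shows that $S(u)\ge-\|u\|_\infty$. Appending a segment gives, for $t>0$,
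$$S(u+tv)\le S(u)+\int_0^tH(u+\theta v,v)\,d\theta.$$
So $S$ is Lipschitz. At each differentiability point, $\langle\nabla S(u),v\rangle\le H(u,v)$ for all $v$. Since $\mathcal P(u)$ is closed and convex, $\nabla S(u)\in\mathcal P(u)$.

Mollify $S$ at scale $\varepsilon$. The resulting gradient is Lipschitz, takes values in $\Delta_m$, and is within $\eta+\ell\varepsilon$ of $p$. It is a scalarization rule, so $\eta^*(p)\le\eta$, a contradiction.

Hence some closed curve has integral $-\rho<0$. The integral is invariant under increasing reparametrization, so we may take the curve to be $C^1$ and $1$-periodic. Choose $k$ with $k'=-\rho-H(\gamma,\gamma')$. The right-hand side has mean zero, so $k$ is periodic. By shift invariance,
$$H(\gamma+k\mathbf 1,\gamma'+k'\mathbf 1)=H(\gamma,\gamma')+k'=-\rho.$$
The curve $\gamma+k\mathbf 1$ has the required property. □

### C.6 PROOF OF LEMMA 6

The first three derivatives of $\Gamma$ are bounded by an absolute constant. We first prove
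$$\|\Gamma(s)-\Gamma(t)\|\ge c\min\{1,|s-t|\},$$
where $|s-t|$ is the cyclic distance on a cycle and is infinite between different curves. In particular, $\|\Gamma'\|\ge c$.

*Separation on the sphere.* The block norms of $\hat\Gamma(s)$ form the fixed $8$-periodic curve $\bar\Gamma(s)=\sum_jb_j(s)e_{j\bmod8}$. Its support determines $\lfloor s\rfloor$ modulo $8$. On $[j,j+1]$, the ratio $b_{j+1}/b_j$ has positive derivative, because $\log\beta$ is strictly concave on $(-2,2)$. So $\bar\Gamma$ is an injective immersion of $\mathbb R/8\mathbb Z$, and compactness gives
$$\|\hat\Gamma(s)-\hat\Gamma(t)\|\ge\|\bar\Gamma(s)-\bar\Gamma(t)\|\ge c\operatorname{dist}(s-t,8\mathbb Z).$$

Some block of $\hat\Gamma(s)$ has norm at least $1/2$. If $\|\hat\Gamma(s)-\hat\Gamma(t)\|$ is below a small constant, then the same block of $\hat\Gamma(t)$ is a positive multiple of the same codeword. The vertex and the block together determine the curve and the index $j$. Hence $|s-t|<4$, and $\operatorname{dist}(s-t,8\mathbb Z)=|s-t|$. This proves the separation bound for $\hat\Gamma$.

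*The start of the main curve.* On $[-\frac1{10},2]$, the main curve is isometric to one fixed curve. It is an immersion, since
$$\|\Gamma'\|^2=R'^2+R^2\|\hat\Gamma'\|^2>0.$$
It is also injective. Indeed, $R$ vanishes only at $0$, and $\hat\Gamma$ is injective with nonnegative coefficients in a fixed orthonormal family. Compactness gives the bound on this interval.

It remains to treat $s\le1$ on the main curve and $t$ outside this interval, so that $\|\Gamma(t)\|=1$. If $|R(s)|\le\frac12$, the distance is at least $\frac12$. Otherwise, its square is
$$(1-R(s))^2+R(s)\|\hat\Gamma(s)-\hat\Gamma(t)\|^2\ge c.$$

*Part (a).* Two representations of $x\in\mathcal T$ have parameters within $C\delta$ of each other. Both parameters are zeros of
$$t\mapsto\langle\Gamma(t)-x,\Gamma'(t)\rangle. \tag{11}$$
The derivative of this function is $\|\Gamma'\|^2+\langle\Gamma-x,\Gamma''\rangle$. For small $\delta$, it is at least $c$ between the two parameters, so they coincide.

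The implicit function theorem shows that $\mathcal T$ is open and
$$\nabla s=\frac{\Gamma'}{\|\Gamma'\|^2-\langle\nu,\Gamma''\rangle}.$$
The derivative bounds follow. Since $\nu=x-\Gamma(s)$ is orthogonal to $\Gamma'$, we have $\nabla\|\nu\|^2=2\nu$. The set $\{r\le2\delta\}$ is a continuous image of a compact set.

*Part (b).* The part $s\le1$ of the main curve is known without queries. Any other point $x\in\mathcal T$ is within $3\delta$ of some $\hat\Gamma(s)$. Its largest block is then within $3\delta$ of $b_j(s)\mathsf c(v)$, for some vertex $v$ and $b_j(s)\ge\frac13$.

The signs of this block disagree with $\mathsf c(v)$ in at most a fraction $81\delta^2$ of positions. For small $\delta$, decoding recovers $v$. The vertices within two steps of $v$ determine the nearby curve, $F$, and $s$ modulo $8$.

For an arbitrary $x$, run this procedure and test the resulting piece and the known initial piece. If neither represents $x$, then $x\notin\mathcal T$. If $x$ is terminal, all active indices belong to an endpoint other than $0^n$, so the decoded vertex is a solution. □

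### C.7 PROOF OF LEMMA 7

The factor $W$ is a $C^{1,1}$ function of $r^2$ and equals $1$ for $r\ge\delta$. By Lemma 6, $\nabla\Psi$ is bounded and locally Lipschitz with an absolute constant. It is therefore globally Lipschitz.

For $r\le\delta$, let $\dot W=2\delta^{-2}(1-r^2/\delta^2)$ be the derivative of $W$ with respect to $r^2$. Then
$$\nabla\Psi=B\big(Wx+\dot W(2\nu+F'\nabla s)\big). \tag{12}$$
Since $\langle x,\Gamma'\rangle=\langle\Gamma,\Gamma'\rangle=RR'$,
$$\langle\nabla\Psi,\Gamma'\rangle=\Psi RR'+B\dot WF'\langle\nabla s,\Gamma'\rangle. \tag{13}$$
At non-terminal points, $F'\le0$. We distinguish four regions.

**Outside the trench.** If $x\notin\mathcal T$ or $r\ge\delta$, then $\|\nabla\Psi\|=\|\nabla B\|\ge\min\{\|x\|,1\}$. The origin has $r=0$, and $r$ is locally $C$-Lipschitz. Along the segment from $0$ to $x$, the function $r$ reaches $\delta$ before the segment leaves $\mathcal T$. So $\|x\|\ge c$, and case 1 holds.

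**The region $r\le\delta/2$.** Since $F'^2=4F$ and $\nu\perp\nabla s$, we have $\|2\nu+F'\nabla s\|\ge2c_1r$. Also $\dot W\ge\frac32\delta^{-2}$, $W\le2r^2/\delta^2$ and $\|x\|\le2$. By (12) and $\delta\le c_1$,
$$\|\nabla\Psi\|\ge\delta^{-2}(3c_1r-4r^2)\ge c_1r/\delta^2.$$
If $r\ge\delta/4$, case 1 holds. Otherwise, use $0\le\Psi\le Cr^2$ together with $\langle\nabla\Psi,\nabla s\rangle\le C\Psi$, which follows from (13). These bounds give case 2.

**The region $\delta/2\le r\le\delta$ with $s<0$ on the main curve.** Here $W\ge7/16$, $R'\ge4$ and $4|s|\le-R\le6|s|$. Both terms of (13) are nonpositive, so $\|\nabla\Psi\|\ge c|s|$.

Pairing (12) with $\nu$ gives $\langle\nabla\Psi,\nu\rangle\ge\Psi\|\nu\|(\|\nu\|-|R|)$. Hence $\|\nabla\Psi\|\ge c(\|\nu\|-6|s|)$. Since $\|\nu\|^2+s^2\ge\delta^2/4$, the two bounds together give case 1.

**The region $\delta/2\le r\le\delta$ with $F(s)=0$.** Here $r=\|\nu\|$ and $R\ge0$. By (13), $\langle\nabla\Psi,\nabla s\rangle\ge0$. Put
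$$\lambda(r)=\frac{W'(r)}{W(r)}=\frac2r-\frac{2r}{2\delta^2-r^2}\ge0.$$
On $[\delta/2,\delta]$, the function $r+\lambda(r)$ has derivative at most $-1$. It exceeds $1$ at $\delta/2$ and equals $\delta$ at $\delta$. Let $r^*$ be the unique point where it equals $1$, and define
$$\Psi^*=e^{\lambda(r^*)^2/2}\,W(r^*)\in(0,2).$$

Equation (12) becomes
$$\frac{\nabla\Psi}{\Psi}=x+\lambda(r)\frac\nu r=\Gamma+(r+\lambda(r))\frac\nu r.$$
Let $G$ be the norm of this vector. The two expressions and (13) give
$$G\ge\big|\|x\|-\lambda(r)\big|,\qquad G\ge|r+\lambda(r)-R|,\qquad G\ge cRR'. \tag{14}$$
If $G\ge\delta/4$, then case 1 holds, because $\Psi\ge7/16$.

Otherwise, the second bound in (14) gives $R\ge\delta/4$, and the third then gives $R'\le CG$. By the definition of $R$, we have $0\le1-R\le R'$ in this region. Therefore
$$|r-r^*|\le|r+\lambda(r)-1|\le CG.$$
The first bound in (14) now gives $\big|\|x\|-\lambda(r^*)\big|\le CG$. Since $\Psi=e^{\|x\|^2/2}W(r)$, we conclude that $|\Psi-\Psi^*|\le CG\le C\|\nabla\Psi\|$. This is case 3. □
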